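# Stationary points of projected fixed-point iteration: Céa's lemma and its failure on a low-rank matrix manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected fixed-point iteration for a Frobenius-norm contraction with parameter $\delta$ whose fixed point is only approximately of low rank. Every limit of the iteration solves a Galerkin equation on a tangent space. If the best approximation errors decay geometrically with ratio below $(1-\delta)/(1+\delta)$, we prove that at suitable ranks this equation has a locally attracting solution, with error at most $(1-\delta)^{-1/2}$ times the optimal one. For slower decay we give a counter-example. For every $\delta$ and every strictly decreasing finite sequence of singular values with consecutive ratios at least $1-\delta/100$, there is a contraction for which every rank-deficient Galerkin solution misses the leading singular component. If the ratios are at least $1-\delta^2/400$ and the number of rows is large enough, the contraction can be affine. All results hold over both the real and the complex numbers.

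## 1. Introduction

Many solvers for large matrix and tensor equations fix the rank and make the residual orthogonal to the tangent space of the low-rank manifold. Examples are alternating linear schemes [10], the Galerkin form of proper generalized decomposition [18], and dynamical low-rank approximation [13] run to a steady state. For a symmetric positive definite problem, minimizing the energy shows that this condition has an accurate solution. A non-symmetric problem has no such energy, but the same methods are applied to it. This paper asks whether they still have anything accurate to converge to.

Let $\mathbb K=\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. Let $\Phi:\mathbb K^{n\times m}\to\mathbb K^{n\times m}$ satisfy
$$\|\Phi(X)-\Phi(Y)\|\le\delta\|X-Y\|,\qquad 0<\delta<1 .$$
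Denote its fixed point by $X_*$ and the singular values of $X_*$ by $\sigma_1\ge\sigma_2\ge\dots$. Put
$$\tau_r=\min_{\operatorname{rank}X\le r}\|X-X_*\|,\qquad \kappa=\frac{1+\delta}{1-\delta}.$$

Kolesnikov and Oseledets [14] considered the rank-$r$ iteration
$$Y_{k+1}=\mathcal I\big(Y_k,\Phi(Y_k)-Y_k\big),\tag{1.1}$$
where $\mathcal I$ is the projector-splitting retraction [16]. They proved local convergence at the unprojected rate when $X_*$ has rank $r$. In applications $\tau_r$ is small but not zero. A limit of (1.1) is then a solution of the Galerkin equation
$$P_{\mathcal T(Y)}\big(\Phi(Y)-Y\big)=0,\tag{1.2}$$
where $\mathcal T(Y)$ is the tangent space at $Y$. On a linear trial space, Céa's lemma says that the Galerkin solution is quasi-optimal. The corresponding question here is whether (1.2) has a solution with error of order $\tau_r$, at least for some useful ranks.

The answer depends on the exponential rate of decay of the singular values.

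* **Fast decay.** If $\tau_p>2\sqrt\ell\,\kappa^{\ell+2}\tau_{p+\ell}$, then for some $r\in\{p+1,\dots,p+\ell\}$ equation (1.2) has a solution of rank $r$ with error at most $\tau_r/\sqrt{1-\delta}$. This solution attracts (1.1) locally (Theorems 4.2 and 4.3). The condition covers geometric decay with any ratio below $1/\kappa$.
* **Slower decay.** If $1-\delta/100\le\sigma_{i+1}/\sigma_i<1$ for all $i<m$, there is a contraction with these singular values for which every solution of (1.2) of every rank $r<m$ satisfies $\|Y-X_*\|_2\ge\|X_*\|_2$. If the ratios are at least $1-\delta^2/400$ and $n$ is large enough, the contraction can be affine (Theorem 5.3).

Thus Céa's lemma can fail at all deficient ranks simultaneously, for a linear system whose operator is arbitrarily close to the identity and whose solution has exponentially decaying singular values. Since $\log\kappa\sim2\delta$, the two results also determine the critical decay rate for general contractions up to a constant factor as $\delta\to0$.

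For the first result we follow a path of thresholded fixed points and bound how long it can avoid the solutions of (1.2). For the second we reduce (1.2) to a vector field on a Grassmann manifold, and cancel or displace all of its accurate zeros.

## 2. Projector-splitting integrator and its stationary points

We use the following form of a step of (1.1); see [14, 16]. Let $V_k$ have $r$ orthonormal columns whose span contains the range of $Y_k^*$. Let $U_{k+1}$ have $r$ orthonormal columns whose span contains the range of $\Phi(Y_k)V_k$. Then
$$Y_{k+1}=U_{k+1}U_{k+1}^*\Phi(Y_k).\tag{2.1}$$

We call $Y$ *stationary* if the residual $N=\Phi(Y)-Y$ satisfies
$$Y^*N=0,\qquad NY^*=0.\tag{2.2}$$
This is (1.2) on the manifold of matrices with the same rank as $Y$. The condition does not change when the residual is multiplied by a step size. It also describes the equilibria of the flow $\dot Y=P_{\mathcal T(Y)}(\Phi(Y)-Y)$.

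**Lemma 2.1.** *If the sequence (2.1) converges, its limit is stationary, even if the rank drops in the limit. Every stationary point of rank $r$ is fixed by (2.1).*

*Proof.* The step gives $Y_{k+1}^*(\Phi(Y_k)-Y_{k+1})=0$ and $(\Phi(Y_k)-Y_{k+1})Y_k^*=0$. Passing to the limit gives (2.2).

Conversely, let $Y_k$ be stationary of rank $r$. Then $\Phi(Y_k)V_k=Y_kV_k$, so $U_{k+1}$ spans the range of $Y_k$. Hence $U_{k+1}^*N=0$ and $Y_{k+1}=Y_k$. ∎

We call a stationary point of rank $r\ge1$ *separated* if
$$\mu(Y):=\frac{\|\Phi(Y)-Y\|_2}{\sigma_r(Y)}<1-\delta.\tag{2.3}$$
This condition can be checked without knowing $X_*$.

## 3. A path of thresholded fixed points

Fix $\gamma\in(\delta,1)$ and put $\beta=1-\gamma$. For $t\ge0$ define
$$\phi_t(z)=\min\{z,\,(z-t)_+/\gamma\}.$$
This function is zero for $z\le t$, equals $z$ for $z\ge t/\beta$, and is linear in between. Let $\mathcal S_t(Z)$ be obtained by applying $\phi_t$ to the singular values of $Z$.

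**Lemma 3.1.** *Let $Y=\mathcal S_t(Z)$ and $\tilde Y=\mathcal S_{\tilde t}(\tilde Z)$. Let $y,z,\tilde y,\tilde z$ be the ordered vectors of singular values of these matrices. Then*
$$|z-\tilde z|^2-\gamma^2|y-\tilde y|^2\le\|Z-\tilde Z\|^2-\gamma^2\|Y-\tilde Y\|^2.\tag{3.1}$$

*Proof.* Let $W_j=\sum_{i\le j}u_iv_i^*$ be formed from the singular vectors of $Z$. Then $Z=\sum_j a_jW_j$ and $Y=\sum_j b_jW_j$, where $a_j=z_j-z_{j+1}$, $b_j=y_j-y_{j+1}$, and singular values are continued by zeros. We have $0\le\gamma b_j\le a_j$. With the same notation for $\tilde Z$,
$$\|Z-\tilde Z\|^2-|z-\tilde z|^2=2\sum_{j,k}a_j\tilde a_k\big(\min(j,k)-\langle W_j,\tilde W_k\rangle\big).$$
Each bracket is nonnegative, by duality of the nuclear and spectral norms. The same identity holds for $Y,\tilde Y$ with the coefficients $b_j\tilde b_k$. Comparing the two identities gives (3.1). ∎

For $t=\tilde t$ the left side of (3.1) is nonnegative, so $\mathcal S_t$ is $1/\gamma$-Lipschitz. Therefore $\mathcal S_t\circ\Phi$ is a contraction. Denote its fixed point by $Y(t)$, and put $Z(t)=\Phi(Y(t))$. Since $|\phi_t-\phi_{\tilde t}|\le|t-\tilde t|/\gamma$, both paths are Lipschitz in $t$. Also $Y(0)=X_*$.

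Let $y_i(t)$ and $z_i(t)$ be the singular values along these paths. For $t>0$ define
$$x_i=\min\{1,\beta y_i/t\},\qquad \nu(t)=\sum_i x_i .$$
The locally Lipschitz function $\nu$ is a fractional rank of $Y(t)$.

We call $t$ *free* if every $x_i$ is $0$ or $1$. In that case $Y(t)$ is a truncated singular value decomposition of $Z(t)$ of rank $r=\nu(t)$, so it is stationary. If $r\ge1$, then
$$\|Z(t)-Y(t)\|_2\le t\le\beta\,\sigma_r(Y(t)),$$
so $Y(t)$ is separated.

The next lemma shows that $\nu$ must move whenever $t$ is not free. We write $\{\nu\}$ for its fractional part.

**Lemma 3.2.** *For almost every $t$ that is not free,*
$$-t\,\nu'(t)\ge\{\nu(t)\}+\frac{\beta}{2\gamma}.\tag{3.2}$$

*Proof.* For two points of the path, the right side of (3.1) is nonpositive because $\delta<\gamma$. Hence, almost everywhere,
$$\sum_i\big((z_i')^2-\gamma^2(y_i')^2\big)\le0.$$

Let $\mathcal W=\{i:0<x_i<1\}$. The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. So for almost every $t$ and every $i\notin\mathcal W$ we have $x_i'=0$, and either $y_i'=0$ or $y_i'=z_i'$. These indices contribute nonnegative terms to the sum.

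For $i\in\mathcal W$ we have $z_i=t+\gamma y_i$. Therefore $\sum_{i\in\mathcal W}(1+2\gamma y_i')\le0$, and
$$-t\nu'=\sum_{i\in\mathcal W}(x_i-\beta y_i')\ge\sum_{i\in\mathcal W}x_i+\frac{\beta|\mathcal W|}{2\gamma}.$$
The last sum is nonnegative and differs from $\nu$ by an integer, so it is at least $\{\nu\}$. Finally, $|\mathcal W|\ge1$ when $t$ is not free. ∎

## 4. Error estimate

**Lemma 4.1.** *For every $t>0$ and every integer $j\ge0$,*
$$(1-\delta)\|Y(t)-X_*\|^2+\frac{t^2}{\beta}\Big(\nu(t)-j+\sum_ix_i(1-x_i)\Big)\le\tau_j^2.\tag{4.1}$$

*Proof.* Write $Y=Y(t)$ and $N=Z(t)-Y$. The singular values $b_i$ of $B=Y+N/\beta$ equal $z_i$ if $x_i=1$, equal $t/\beta$ if $0<x_i<1$, and equal $z_i/\beta$ if $x_i=0$. In all three cases
$$\min\{\beta b_i,t\}^2=(z_i-y_i)^2+t^2(2x_i-x_i^2).$$

Let $X$ be a best approximation of $X_*$ of rank at most $j$. By the Eckart–Young theorem,
$$\|B-X\|^2\ge\sum_i\min\{b_i,t/\beta\}^2-jt^2/\beta^2.$$
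Expanding the left side gives
$$\frac{t^2}{\beta}\Big(\sum_i(2x_i-x_i^2)-j\Big)\le\beta\|Y-X\|^2+2\langle N,Y-X\rangle.\tag{4.2}$$

Put $E=Y-X_*$, $T=X_*-X$ and $H=N+E$. Then $\|T\|=\tau_j$ and $\|H\|\le\delta\|E\|$. Since $\beta<1-\delta$, the right side of (4.2) is at most
$$-(1+\delta)\|E\|^2+2\langle H,E\rangle+2\langle H-\delta E,T\rangle+(1-\delta)\tau_j^2 .$$
Moreover,
$$2\langle H-\delta E,T\rangle\le\delta^{-1}\|H-\delta E\|^2+\delta\tau_j^2\le2\delta\|E\|^2-2\langle H,E\rangle+\delta\tau_j^2 .$$
So the right side of (4.2) is at most $\tau_j^2-(1-\delta)\|E\|^2$. ∎

**Theorem 4.2.** *Every separated stationary point $\bar Y$ of rank $r$ satisfies*
$$\|\bar Y-X_*\|\le\frac{\tau_r}{\sqrt{1-\delta}}.\tag{4.3}$$
*For every rank-$r$ starting point sufficiently close to $\bar Y$, the iteration (2.1) converges to $\bar Y$, and*
$$\limsup_{k\to\infty}\|Y_k-\bar Y\|^{1/k}\le\delta+\mu(\bar Y)<1 .$$

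*Proof.* Write $\mu=\mu(\bar Y)$. Choose $\gamma\in(\delta,1)$ with $\beta\ge\mu$, and put $t=\beta\sigma_r(\bar Y)$. Then $\mathcal S_t(\Phi(\bar Y))=\bar Y$. Hence $\bar Y=Y(t)$, the value $t$ is free, and $\nu(t)=r$. Inequality (4.1) with $j=r$ gives (4.3).

Choose orthonormal bases in which
$$\bar Y=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad\Phi(\bar Y)=\begin{pmatrix}S&0\\0&N\end{pmatrix},$$
with $S$ positive diagonal. For a nearby $Y$ of rank $r$, put $E=Y-\bar Y$, $e=\|E\|$ and $H=\Phi(Y)-\Phi(\bar Y)$. The range of $Y^*$ is the graph of $E_{12}^*S^{-1}+O(e^2)$. Substituting this in (2.1) shows that the next error $E^+$ has, up to $O(e^2)$, the blocks
$$E_{11}^+=H_{11},\quad E_{21}^+=H_{21}+NE_{12}^*S^{-1},\quad E_{12}^+=H_{12}+S^{-1}(E_{21}^+)^*N,\quad E_{22}^+=0 .$$
No differentiability of $\Phi$ is used here. It follows that
$$\|E^+\|\le\delta e+\mu\big(\|E_{12}\|^2+\|E_{21}^+\|^2\big)^{1/2}+O(e^2).$$

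Put $\rho=\delta+\mu<1$. Use $(\delta a+\mu b)^2\le\rho(\delta a^2+\mu b^2)$ and $\|E_{12}\|^2\le e^2-\|E_{21}\|^2$. This gives
$$\|E^+\|^2-\rho\mu\|E_{21}^+\|^2\le\rho^2\big(e^2-\rho\mu\|E_{21}\|^2\big)+O(e^3).$$
The expression in parentheses is the square of a norm of $E$, so the claim follows. ∎

We now prove that separated points exist.

**Theorem 4.3.** *Let $p\ge0$ and $\ell\ge1$ be integers such that*
$$\tau_p>2\sqrt\ell\,\kappa^{\ell+2}\,\tau_{p+\ell}.\tag{4.4}$$
*Then there is a separated stationary point of some rank $r\in\{p+1,\dots,p+\ell\}$.*

*Proof.* Put $q=p+\ell$. Choose $\gamma\in(\delta,1)$ and $\tau>\tau_q$ so that (4.4) remains true with $\tau_q$ replaced by $\tau$ and $\kappa$ replaced by $\kappa_\gamma=(1+\gamma)/\beta$. Set
$$t_0=\sqrt\beta\,\tau,\qquad t_1=\kappa_\gamma^{\ell+1}t_0 .$$
By (4.1) with $j=q$, we have $\nu(t)<q+1$ for $t\ge t_0$.

We claim that $\nu(t)>p$ for $0<t\le t_1$. This holds for small $t$, because $Y(t)\to X_*$ and $\operatorname{rank}X_*>p$. If the claim fails, then $\nu(t)=p$ for some $t\le t_1$. At that point, for $p\ge1$,
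$$\sum_{i\le p}x_i(1-x_i)\ge x_p\sum_{i\le p}(1-x_i)=x_p\sum_{i>p}x_i\ge\sum_{i>p}x_i^2 .$$
For $p=0$ the first and last sums both vanish. Also $y_i=tx_i/\beta$ for $i>p$. Thus (4.1) gives
$$\beta\Big(\|Y(t)-X_*\|^2+\sum_{i>p}y_i^2\Big)\le\tau_q^2+\frac{\ell t^2}{\beta}\le2\ell\,\kappa_\gamma^{2\ell+2}\tau^2 .$$
By the triangle inequality, the left side is at least $\beta\tau_p^2/2$. Since $1/\beta\le\kappa_\gamma$, this contradicts the choice of $\gamma$ and $\tau$.

We have shown that $p<\nu<q+1$ on $[t_0,t_1]$. If this interval contained no free point, integration of (3.2) would give
$$\log\frac{t_1}{t_0}\le\int_{\nu(t_1)}^{\nu(t_0)}\frac{ds}{\{s\}+\beta/(2\gamma)}<(\ell+1)\int_0^1\frac{ds}{s+\beta/(2\gamma)}=(\ell+1)\log\kappa_\gamma .$$
This contradicts the definition of $t_1$. At a free $t\in[t_0,t_1]$, the matrix $Y(t)$ is the required point. ∎

**Corollary 4.4.** *Suppose that $X_*\ne0$ and $\tau_j\le C\theta^j\|X_*\|$ for all $j$, where $0<\theta<1/\kappa$. For every $\varepsilon\in(0,1/2)$ there is a separated stationary point of rank $r=O(\log(1/\varepsilon))$ with $\tau_r\le\varepsilon\|X_*\|$. The implied constant depends only on $C$, $\theta$ and $\delta$.*

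*Proof.* Let $p$ be the largest index with $\tau_p>\varepsilon\|X_*\|$. Let $\ell$ be the least positive integer with $2C\kappa^2\sqrt\ell\,(\kappa\theta)^\ell\le\varepsilon$. Both numbers are $O(\log(1/\varepsilon))$, and (4.4) holds. ∎

**Remark 4.1.** The ratio $1/\kappa$ is sharp for the existence of separated points. Take $\Phi(Y)=X_*-\delta(Y-X_*)$ with $\sigma_i=\kappa^{-i}$ for $i\le m$. The stationary points are the partial sums of the singular value decomposition of $X_*$. Each such sum of rank $1\le r<m$ has $\mu\ge(1+\delta)/\kappa=1-\delta$.

## 5. Counter-example

Fix $\lambda_1>\dots>\lambda_m>0$ and let $\Lambda=\operatorname{diag}(\lambda_i)$. For a Hermitian matrix $\Pi$ and an integer $b\ge0$, define the skew-Hermitian matrix
$$K_b(\Pi)_{ij}=\begin{cases}(\lambda_i-\lambda_j)\Pi_{ij},&|i-j|>b,\\0,&|i-j|\le b.\end{cases}$$
Thus $K_0=[\Lambda,\Pi]$. Later $\lambda_i$ will be $\sigma_i^2$, and $\Pi$ will be the orthogonal projector onto the kernel of a stationary point. For a constant map $\Phi$, stationarity gives $[K_0,\Pi]=0$.

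When neighbouring $\lambda_i$ have ratios close to one, a small change of $\Phi$ replaces $K_0$ by $K_2$. The solutions are then no longer isolated, and arbitrarily small further terms can move them over long distances. We first construct these terms.

A *skew polynomial* is a matrix function whose entries are polynomials over $\mathbb K$ in the entries of $\Pi$, and which is skew-Hermitian for Hermitian $\Pi$. Complex conjugates of entries are available, because $\overline{\Pi_{ij}}=\Pi_{ji}$.

We will test the equation $[K,\Pi]=0$ against real diagonal matrices $D=\operatorname{diag}(d_i)$, using
$$\operatorname{tr}\big(D[K,\Pi]\big)=\sum_{i,j}(d_i-d_j)K_{ij}\overline{\Pi_{ij}}.\tag{5.1}$$
The modulus of this expression is at most $\|K\|\,\|[D,\Pi]\|$.

For an interval of indices $A$, fix a diagonal matrix $D_A$ whose entries are constant on $A$ and otherwise strictly decreasing. Two facts follow from (5.1).

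* When we test with $\Lambda$ or $D_A$, each of the matrices $K_b$ and $[D_{A'},\Pi]$ contributes a sum of nonnegative terms.
* When we test with $D_A$, a matrix supported in $A\times A$ contributes zero.

The first lemma is needed only over $\mathbb C$.

**Lemma 5.1.** *For $1\le k\le m$ there is a $k\times k$ skew polynomial $S$ with the following property. For every $\varepsilon>0$, the only rank-one orthogonal projector on $\mathbb C^k$ that satisfies*
$$[K_2(\Pi)+\varepsilon S(\Pi),\Pi]=0\tag{5.2}$$
*is $e_1e_1^*$.*

*Proof.* The case $k=1$ is trivial. Let $k\ge2$, and identify $\Pi=vv^*$, $|v|=1$, with a point of $\mathbb{CP}^{k-1}$. A skew-Hermitian function $K$ generates the tangent field $[K,\Pi]$, that is, $\dot v=Kv$. Every tangent field $W$ is generated by $[W,\Pi]$. The field $\xi_b=[K_b,\Pi]$ is
$$\dot v_j=v_j\sum_{|l-j|>b}(\lambda_j-\lambda_l)|v_l|^2.\tag{5.3}$$

Let $\Gamma_i$ be the projective line through $e_i$ and $e_{i+1}$, and let $\Gamma=\bigcup_i\Gamma_i$. Cover $\Gamma$ by the open sets
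$$O_i=\{|v_i|^2>0.9\},$$
$$O_i'=\{|v_i|^2+|v_{i+1}|^2>0.99,\ \ |v_i|^2>0.02,\ \ |v_{i+1}|^2>0.02\}.$$
The $O_i$ are pairwise disjoint, and so are the $O_i'$. Among the latter, $O_i$ meets only $O_{i-1}'$ and $O_i'$. Put $A_i=\{i-1,i,i+1\}\cap\{1,\dots,k\}$.

*Step 1: a smooth field.* On the annulus $\Gamma_i\cap\{0.04\le|v_i|^2\le0.96\}$, prescribe the field
$$\dot\zeta=\zeta^{\,k+1-i},\qquad \zeta=v_{i+1}/v_i .$$
Extend its generator smoothly, with compact support in $O_i'$ and with values supported in the block $\{i,i+1\}$. Let $T$ be the sum of the resulting fields. We will modify $\xi_1+aT$ inside the sets $O_i$, for a small fixed $a>0$.

Let $1<i<k$. On the projective plane spanned by $e_{i-1},e_i,e_{i+1}$, use the coordinates $z=v_{i-1}/v_i$ and $w=v_{i+1}/v_i$. The set $\overline{O_i}$ cuts out a ball in this plane. On the ball both fields are tangent to the plane, and
$$\xi_1=h\,(z|w|^2,\,-w|z|^2)$$
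with a smooth function $h>0$. The field $T$ is tangent to both coordinate axes. In the shell $0.9\le|v_i|^2\le0.95$, its restrictions to the axes are $-z^{\,i-k}$ and $w^{\,k+1-i}$.

Consider any smooth field $\tilde T$ on the ball with these two properties. Its components are $O(|z|)$ and $O(|w|)$. A zero of $\xi_1+a\tilde T$ off the axes must therefore satisfy $|z|^2+|w|^2=O(a)$. So for small $a$ there is no zero in the shell. By linear homotopy, the degree on the boundary sphere is then the same for $\tilde T$ as for $T$.

To compute the degree, take $\tilde T=(T_1(z),T_2(w))$, where $T_1$ and $T_2$ have only nondegenerate zeros and equal $z$ and $-w$ near the origin. For small $a$, all zeros of $\xi_1+a\tilde T$ lie on the axes. The origin has index one. At every other zero, the derivative normal to the axis is a nonzero scalar on $\mathbb C$, so the index equals that of $T_1$ or $T_2$. The degree is
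$$1+(i-k-1)+(k-i)=0 .$$

By Hopf's theorem, a map of degree zero from the boundary of a ball in $\mathbb R^4$ to $\mathbb R^4\setminus\{0\}$ extends over the ball without zeros [17]. We can therefore extend $\xi_1+aT$ from the shell to a smooth field $(W_z,W_w)$ with no zeros on the ball.

Now add a small generic constant vector, cut off in the shell. By Sard's theorem, we may arrange that $W_z(\cdot,0)$ and $W_w(0,\cdot)$ have only nondegenerate zeros, none of them at the origin or in the shell.

On the two end discs $\Gamma_1\cap O_1$ and $\Gamma_{k-1}\cap O_k$, continue the prescribed fields as $aw^k$ and $-a$, respectively.

Extend the generator of each modification smoothly, with compact support in $O_i$ and with values supported in $A_i\times A_i$. We obtain a global smooth field
$$W=[K_1+S_0,\Pi].$$

*Step 2: two estimates.* At a point of $O_i$ put $A=A_i$. At a point of $O_i'\setminus\bigcup_jO_j$ put $A=\{i,i+1\}$. In both cases $S_0$ is supported in $A\times A$. Let $v^\perp$ be the part of $v$ outside $A$. Every index outside $A$ is at distance at least two from an index $j\in A$ with $|v_j|^2>0.02$. Hence (5.1) gives
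$$\operatorname{tr}(D_AW)\ge c|v^\perp|^2.\tag{5.4}$$
Here and below, $c$ and $C$ are positive constants that depend only on the objects already constructed.

Let $F\subset\Gamma$ be the finite set consisting of the vertices $e_i$ and the zeros of $W_z(\cdot,0)$ and $W_w(0,\cdot)$ from Step 1. Let $d$ be the distance to $F$. Denote by $W_j$ the components of $W$ in the chart $z_j=v_j/v_i$. Then
$$|v^\perp|+\sum_{j\in A\setminus\{i\}}|z_jW_j|\ge c\,d^{\,k+1}.\tag{5.5}$$

To prove (5.5), note that on the closure of each region its left side vanishes only on $F$. Near $e_1$, the bound follows from the formula $aw^k$. Near any other vertex, all the components $W_j$ in the sum are nonzero. Near a nondegenerate zero $(z_0,0)$ of $W_z(\cdot,0)$ we have $z_0\ne0$ and $W_w\ne0$, so the left side is at least $c(|v^\perp|+|w|+|z-z_0|)$. The other axis is treated in the same way. Compactness gives (5.5).

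*Step 3: a polynomial field.* Extend $S_0$ smoothly to the space of Hermitian matrices. Approximate it in $C^{k+1}$, on a ball containing all projectors, by a skew polynomial. Correct the approximation by Hermite interpolation so that the derivatives up to order $k$ agree on $F$. For any $\eta>0$, Taylor's formula then gives a skew polynomial $S$ with
$$\|S-K_1-S_0\|\le\eta\,d^{\,k+1}\quad\text{on }\mathbb{CP}^{k-1}.$$

The complement of all the sets $O_i,O_i'$ is compact and disjoint from $\Gamma$. There $S_0=0$ and $\operatorname{tr}(\Lambda\xi_1)\ge c$. For small $\eta$, testing with $\Lambda$ excludes solutions of (5.2) in this complement.

At any other solution, test with $D_A$. Put $f=\sum_{|j-l|>2}|v_j|^2|v_l|^2$. No pair in this sum lies inside $A$, and $\|[D_A,\Pi]\|\le C|v^\perp|$. By (5.4),
$$f+\varepsilon|v^\perp|^2\le C\varepsilon\eta\,|v^\perp|\,d^{\,k+1}.$$
Thus $|v^\perp|\le C\eta d^{k+1}$ and $f\le C\varepsilon\eta d^{k+1}$.

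Since $|v_i|^2>0.02$, formula (5.3) gives $|z_j(\xi_2)_j|\le Cf$. Equation (5.2) therefore implies $|z_jW_j|\le C\eta d^{k+1}$. For $\eta$ small, independently of $\varepsilon$, estimate (5.5) forces $d=0$.

On $F$ the left side of (5.2) equals $\varepsilon W$, which vanishes there exactly at $e_1$. ∎

The next lemma treats projectors of all ranks at once.

**Lemma 5.2.** *Over either field there are skew polynomials $S$, of degree bounded by a fixed number and with arbitrarily small coefficients, such that every nonzero orthogonal projector $\Pi$ on $\mathbb K^m$ with*
$$[K_2(\Pi)+S(\Pi),\Pi]=0\tag{5.6}$$
*satisfies $\Pi e_1=e_1$.*

*Proof.* Every nonempty subset of $\{1,\dots,m\}$ is uniquely of the form $\{i\}\cup J$ with $i<\min J$, where $\min\emptyset=m+1$. For each $J$, partition $\{1,\dots,\min J-1\}$ into intervals $A$ as follows.

* Over $\mathbb C$, use a single interval. Attach to it the polynomial of Lemma 5.1.
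* Over $\mathbb R$, split off pairs $\{i,i+1\}$, starting from the largest indices. Attach to each pair the constant matrix $e_ie_{i+1}^\top-e_{i+1}e_i^\top$. If the singleton $\{1\}$ remains, attach zero to it.

Call $c=(A,J)$ a *cell*. Denote the attached polynomial by $S_c$, evaluated on the $A\times A$ block of $\Pi$ and extended by zeros. Write $D_c=D_A$ and
$$\mathcal P_c=\Big\{vv^*+\sum_{j\in J}e_je_j^*:\ v\in\mathbb K^A,\ |v|=1\Big\}.$$

On $\mathcal P_c$, the equation $[K_2+\varepsilon S_c,\Pi]=0$ with $\varepsilon>0$ implies $\Pi e_1=e_1$. Over $\mathbb C$ this is Lemma 5.1. For a real pair we have $K_2=0$, and a quarter turn has no real eigenvector, so there is no solution. For the singleton the claim is immediate. It remains to confine all solutions to the sets $\mathcal P_c$.

Let $L_s$ be a polynomial that equals one at $s$ and zero at the other integers in $[0,m]$. Using principal minors, define
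$$\chi_c(\Pi)=L_{|J|+1}(\operatorname{tr}\Pi)\sum_{i\in A}\det\Pi[J\cup\{i\}].$$
On nonzero projectors these polynomials are nonnegative and sum to one, by the Cauchy–Binet formula. Also $\chi_c=1$ on $\mathcal P_c$. We have
$$\chi_c(\Pi)>0\ \text{ and }\ [D_c,\Pi]=0\quad\Longrightarrow\quad\Pi\in\mathcal P_c.\tag{5.7}$$
Indeed, such a projector consists of a block on $A$ and diagonal entries $0$ or $1$ elsewhere. Positivity of $\chi_c$ forces ones on $J$, a nonzero block on $A$, and total rank $|J|+1$.

Set
$$S=\sum_c\chi_c\big(\eta[D_c,\Pi]+\varepsilon S_c\big),$$
and fix any $\eta>0$.

First let $\varepsilon=0$. Testing (5.6) with $\Lambda$ shows that $[D_c,\Pi]=0$ whenever $\chi_c>0$. By (5.7), all nonzero solutions lie in $\bigcup_c\mathcal P_c$. By compactness, for sufficiently small $\varepsilon>0$ all nonzero solutions lie in any prescribed neighbourhood of this union.

Near $\mathcal P_c$ we have $\chi_c\ge1/2$ and
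$$1-\chi_c\le C\operatorname{dist}(\Pi,\mathcal P_c)\le C'\|[D_c,\Pi]\|.$$
For the second inequality, take the block diagonal part of $\Pi$ with respect to $D_c$ and round its eigenvalues to $0$ or $1$. The result lies in $\mathcal P_c$, within a constant times $\|[D_c,\Pi]\|$ of $\Pi$.

Now test (5.6) with $D_c$. The term $S_c$ contributes zero. The other terms $S_{c'}$ have total weight $\varepsilon(1-\chi_c)$. Hence
$$0\ge(\eta/2-C''\varepsilon)\,\|[D_c,\Pi]\|^2 .$$
For small $\varepsilon$, this and (5.7) give $\Pi\in\mathcal P_c$. There $S=\varepsilon S_c$, so $\Pi e_1=e_1$.

The degree of $S$ is bounded independently of $\eta$ and $\varepsilon$, and both numbers can be arbitrarily small. ∎

We now realize (5.6) as the Galerkin equation of a contraction.

**Theorem 5.3.** *Let $0<\delta<1$, $m\ge2$ and $\sigma_1>\dots>\sigma_m>0$. Suppose that $\sigma_{i+1}/\sigma_i\ge1-g$ for all $i<m$, where $g\le\delta/100$.*

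*Then, for $n=2m$, there is a contraction $\Phi$ of $\mathbb K^{n\times m}$ with parameter $\delta$ such that $X_*^*X_*=\operatorname{diag}(\sigma_i^2)$ and every stationary point $Y$ of rank less than $m$ satisfies $Ye_1=0$. In particular,*
$$\|Y-X_*\|_2\ge\|X_*\|_2.$$

*If $g\le\delta^2/400$, the same holds with a $\mathbb K$-affine map $\Phi$, for some larger $n$.*

*Proof.* Put $\Sigma=\operatorname{diag}(\sigma_i)$ and $\lambda_i=\sigma_i^2$. Write $l\sim i$ if $0<|l-i|\le2$. For these pairs, $g\le0.01$ implies
$$\frac{\sigma_l}{\sigma_i}\le1.03,\qquad\frac{|\lambda_i-\lambda_l|}{\sigma_i\sigma_l}\le4.1g.\tag{5.8}$$

With $S$ from Lemma 5.2, define
$$G_1(\Pi)=\sqrt2\,\Sigma^{-1}(K_2-K_0)\Pi,\qquad G_2(\Pi)=\sqrt2\,\Sigma^{-1}S\Pi .$$
The rows of $G_1$ are
$$e_i^\top G_1(\Pi)=-\sqrt2\sum_{l\sim i}\frac{\lambda_i-\lambda_l}{\sigma_i}\,\Pi_{il}\,e_l^\top\Pi.\tag{5.9}$$

We view $Y$ and $Z=\Phi(Y)$ as vertical stacks of $m\times m$ blocks, the last of which has index $\infty$. We will arrange that, whenever $P$ is an orthogonal projector, $\Pi=I-P$ and $Y=ZP$,
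$$Z_\infty=\frac{\Sigma}{\sqrt2}+G_1(\Pi)+G_2(\Pi),\qquad\sum_{b\ne\infty}Z_b^*Z_b=\frac\Lambda2+s(\Pi)I,\tag{5.10}$$
where $s$ is a scalar function with $s(0)=0$.

Property (5.10) implies the theorem. For $Y=X_*$ and $P=I$, it gives $X_*^*X_*=\Lambda$. Now let $Y$ be stationary, and let $P$ project onto the range of $Y^*$. By (2.2), $Y=ZP$ and $PZ^*Z\Pi=0$. Since $Z_\infty P=\Sigma P/\sqrt2$ and $P\Lambda\Pi=PK_0\Pi$, we obtain
$$0=PZ^*Z\Pi=P(\Lambda+K_2-K_0+S)\Pi=P(K_2+S)\Pi .$$
The matrix $K_2+S$ is skew-Hermitian, so (5.6) holds. If $\operatorname{rank}Y<m$, then $\Pi\ne0$, and Lemma 5.2 gives $Ye_1=0$.

*The general contraction.* Use two blocks,
$$Z_0=\Sigma/\sqrt2,\qquad Z_\infty=\Sigma/\sqrt2+G(Y_0).$$
For all orthogonal projectors $\Pi$, prescribe
$$G\big(\Sigma(I-\Pi)/\sqrt2\big)=G_1(\Pi)+G_2(\Pi).$$

For two projectors put $u_i=\sigma_i|e_i^\top(\Pi-\tilde\Pi)|$, so that $|u|=\sqrt2\|Y_0-\tilde Y_0\|$. By (5.8) and (5.9), row $i$ of $G_1(\Pi)-G_1(\tilde\Pi)$ has norm at most
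$$4.1\sqrt2\,g\sum_{l\sim i}(1.03u_i+u_l).$$
There are at most four terms. Hence $G_1$ is Lipschitz in $Y_0$ with constant at most $70g\le0.7\delta$. For small $S$, the constant of $G_2$ is at most $0.3\delta$.

By Kirszbraun's theorem [12], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Such an extension of $G$ defines $\Phi$, and (5.10) holds with $s=0$.

*The affine contraction.* The relation $Y=ZP$ gives $Z_b-Y_b=Z_b\Pi$ for each block. An affine map can use these differences to multiply by $\Pi$. The auxiliary blocks must be chosen so that their Gram matrices do not disturb (5.10).

Put $\alpha=\delta/20$, and let $n_l\le4$ be the number of indices $i\sim l$. Define
$$\Sigma_0=\operatorname{diag}\Big(\sigma_l\sqrt{1/2-\alpha^2n_l}\Big)\ge\Sigma/2,\qquad Z_0=\Sigma_0,\qquad\hat\Pi=I-\Sigma_0^{-1}Y_0 .$$
For each ordered pair $l\sim i$, add a block
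$$Z_{il}=\alpha\sigma_l\,(I-2\hat\Pi)^\top e_i\,e_l^\top .$$
The transpose involves no conjugation, so this block is $\mathbb K$-affine in $Y$.

When $Y=ZP$ we have $\hat\Pi=\Pi$, and $I-2\Pi$ is unitary. Therefore
$$Z_{il}^*Z_{il}=\alpha^2\lambda_le_le_l^\top,\qquad e_l^\top(Z_{il}-Y_{il})=-2\alpha\sigma_l\Pi_{il}\,e_l^\top\Pi .$$
The Gram matrices of the blocks defined so far sum to $\Lambda/2$. By (5.9), the affine function
$$\hat G_1(Y)=\sum_i\sum_{l\sim i}\frac{\lambda_i-\lambda_l}{\sqrt2\,\alpha\sigma_i\sigma_l}\,e_ie_l^\top(Z_{il}-Y_{il})$$
equals $G_1(\Pi)$ when $Y=ZP$.

Each $Z_{il}$ depends only on row $i$ of $Y_0$, with Lipschitz constant at most $4.12\alpha$. The stack of these blocks thus has constant at most $9\alpha=0.45\delta$. The coefficients in $\hat G_1$ are at most $3g/\alpha$ in modulus, with at most four in each row. So $\hat G_1$ has constant at most
$$(6g/\alpha)(1+9\alpha)\le174g/\delta\le0.45\delta .$$

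It remains to produce $G_2$. Add one block for each nonconstant monomial $\omega$ in the entries of $\Pi$, up to the degree bound in Lemma 5.2. For monomials of degree greater than one, fix a factorization $\omega=\omega'\Pi_{jl}$. With a small number $a>0$, define recursively
$$Z_\omega=a\,\hat\Pi_{jl}\,I\quad\text{if }\omega=\Pi_{jl},\qquad Z_\omega=a\,(Z_{\omega'}-Y_{\omega'})_{jl}\,I\quad\text{if }\omega=\omega'\Pi_{jl}.$$
These blocks are affine in $Y$. Fix $a$ so small that their stack has Lipschitz constant at most $\delta/20$.

When $Y=ZP$, induction gives
$$Z_\omega=a^{\deg\omega}\omega(\Pi)I,\qquad Z_\omega-Y_\omega=a^{\deg\omega}\omega(\Pi)\Pi .$$
The Gram matrices of these blocks are scalar and vanish at $\Pi=0$.

Write $S=C_0+\sum_\omega C_\omega\,\omega(\Pi)$ with constant matrices $C_0,C_\omega$. The affine function
$$\hat G_2(Y)=\sqrt2\,\Sigma^{-1}\Big(C_0\hat\Pi+\sum_\omega a^{-\deg\omega}C_\omega(Z_\omega-Y_\omega)\Big)$$
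equals $G_2(\Pi)$ when $Y=ZP$. With $a$ fixed, choose the coefficients of $S$ so small that $\hat G_2$ has Lipschitz constant at most $\delta/20$.

Finally, set $Z_\infty=\Sigma/\sqrt2+\hat G_1+\hat G_2$. The four Lipschitz bounds add up to $\delta$, and (5.10) holds. ∎

Together with Lemma 2.1, this gives the following statement about the iteration.

**Corollary 5.4.** *For the maps of Theorem 5.3, for any working rank $r<m$ and any starting point, the iteration (2.1) either does not converge or converges to a matrix $Y$ with $\|Y-X_*\|_2\ge\|X_*\|_2$.*

For example, take $\sigma_i=\theta^{i-1}$ with $\theta=1-\delta^2/400$, and let $m$ be large. Then $\tau_r\le\theta^r/\sqrt{1-\theta^2}$, while every rank-deficient Galerkin solution of the affine problem has error at least one. Consequently no constants $C,K$ depending only on $\delta$ can guarantee a solution of rank at most $Kr$ with error at most $C\tau_r$.

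**Remark 5.1.** The failure persists on an open set of affine contractions. A stationary point satisfies $\|Y\|\le\|\Phi(Y)\|$, and hence $\|Y\|\le\|\Phi(0)\|/(1-\delta)$. Conditions (2.2) and $\operatorname{rank}Y<m$ are closed. By compactness, every sufficiently close affine map has $\|Y-X_*\|_2\ge\sigma_1/2$ at all its rank-deficient stationary points.

## 6. Related work

Kolesnikov and Oseledets [14] assume that $X_*$ lies on the manifold, so an exact stationary point is available from the start. In that case $\mu(X_*)=0$, and Theorem 4.2 returns their asymptotic rate $\delta$. Their counter-example is a nonlinear map for which some starting points lead to a wrong limit, although the correct limit exists. Theorem 5.3 removes all accurate rank-deficient limits.

The closest earlier negative result known to us is due to Cancès, Ehrlacher and Lelièvre [3]. They give non-symmetric examples in which the rank-one Galerkin equations have only the zero solution. Theorem 5.3 shows that increasing the rank and passing to complex arithmetic do not, in general, repair the method. Galerkin iterations for non-symmetric problems are used, for example, in [5, 18]. The error bounds for dynamical low-rank approximation in [11, 13] concern time evolution and do not assert that equilibria exist.

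For variational problems, local convergence of alternating schemes is studied in [19, 20]. The absence of spurious local minima is studied in [21, 22], and rank relaxation in thresholding methods in [15]. These analyses use an objective function. The first-order expansion in Theorem 4.2 is of the same kind as the one in [19].

The function $\phi_t$ is the firm shrinkage of Gao and Bruce [8]. Bachmayr and Schneider [1] compose a contraction with soft thresholding and estimate the resulting fixed points. Because of the shrinkage, those points do not in general solve (1.2). Separation of singular values as a certificate of optimality appears, for least-squares problems, in the work of Carlsson, Gerosa and Olsson [4]. The additional ingredient here is Lemma 3.2, which forces separation to occur somewhere along the path.

The field $[K_0,\Pi]$ is the double bracket field of Brockett [2]; see also [9]. Pairing neighbouring critical points, as in the real case of Lemma 5.2, follows the idea of Forman's combinatorial vector fields [7]. The successive multiplication in the affine construction is the usual reduction of polynomial equations to quadratic ones by auxiliary variables. The index of a vector field is used in its standard form [6, 17].

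## 7. Conclusions and perspectives

For a contraction without symmetry, good low-rank approximability does not imply that the tangent-space equation has a good solution. Geometric decay with ratio below $1/\kappa$ guarantees quasi-optimal, locally attracting solutions at suitable ranks. At slower exponential rates, all rank-deficient solutions can have relative spectral error at least one.

For a linear system, the usual safeguard is to minimize the residual, which restores an energy. Theorem 5.3 shows that a condition number close to one does not replace this safeguard. A computed Galerkin solution can instead be certified by (2.3).

The counter-example concerns exact stationary points and limits. It does not show that non-convergent iterates are inaccurate. Its affine version has very many rows, and the open set in Remark 5.1 may be very small.

Three questions remain open. The first is the exact critical ratio for general contractions, which lies between $1/\kappa$ and $1-\delta/100$. The second is whether the critical rate for affine maps has order $\delta$, $\delta^2$, or something in between. The third is whether Theorem 4.3 extends to tensor trains.
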